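\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nrm}[1]{\lVert #1 \rVert}

\title{Compressed-VFL: A Short Convergence Proof\\ with a Sharper Compression Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Castiglia, Das, Wang, and Patterson for Compressed Vertical Federated Learning (C-VFL). One deterministic inequality shows that a round of $Q$ local iterations is a single inexact stochastic gradient step, and one application of smoothness finishes the proof. Under the same step size condition, we obtain a stronger bound: the coefficient of the compression error falls from $92Q^2$ to $6$. We recover the published variance term when the smoothness constant in it also covers the mini-batch gradients. This can always be arranged without restricting the step size, and we show by example that the published inequality is false without some such convention.
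\end{abstract}

\section{Introduction}

In Vertical Federated Learning (VFL), several parties hold different features of the same samples. Each party maps its features to an embedding, and a server model turns the embeddings into a prediction. Exchanging embeddings is expensive. The C-VFL algorithm of \citet{cvfl} lowers the cost in two ways: it compresses the embeddings, and it runs $Q$ local iterations on one mini-batch between exchanges.

The main result of \citet[Theorem~4.2]{cvfl} bounds the average squared gradient of a non-convex objective along this algorithm. The obstacle is that the local gradients are biased by compression, by stale embeddings, and by reuse of the mini-batch. The original proof relates the mean squared gradient errors at consecutive local iterations, tunes a parameter in the resulting recursion, unrolls it, and sums the geometric series that arise. The compression error is charged again at each iteration, and it ends up multiplied by $Q^2$.

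We look only at the local iteration where a party's gradient error is largest. That error is at most the effect of compression plus a multiple of the distance the party has traveled, and this distance is controlled by the largest error itself. The result is one linear inequality in one unknown, valid for every outcome of the sampling and compression. It replaces the whole recursion.

Our contributions are as follows.
\begin{enumerate}
\item We prove the fixed and diminishing step size theorems for C-VFL in about a page (Appendix~\ref{proofs.sec}), using only calculus and elementary inequalities.
\item We show that the coefficient of the compression error does not depend on $Q$.
\item We identify a relation between smoothness constants that the last step of the original proof uses implicitly. Our bound does not need it, and we show that the published form cannot hold with no such relation.
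\end{enumerate}

\paragraph{Related Work.}
\citet{fedbcd}, \citet{tdcd}, and \citet{flex} analyze VFL with local iterations but without compression. \citet{efvfl} analyze an error-feedback algorithm with one update per round. We know of no proof of the C-VFL theorem for general $Q$ other than the original one.

The tools we use are not new. Treating a cycle of updates as one gradient step with an error is classical for incremental methods \citep{bt}. Bounding a drift by a small multiple of itself is common in the analysis of shuffling methods, where it is applied to sums of squared distances \citep[e.g.,][]{rr}. Our descent step follows the usual argument for biased stochastic gradients \citep{biased}. The chain-rule estimate for the effect of compression is the idea of Lemma~1 of \citet{cvfl}; see also Lemma~1 of \citet{efvfl}. We derive each estimate where it is used. The simplification comes from treating compression and staleness together, in unsquared norms, before taking any expectation.

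\paragraph{Outline.}
Sections~\ref{problem.sec} and~\ref{alg.sec} recall the setting and the algorithm. Section~\ref{main.sec} states the results, and Section~\ref{conclusion.sec} concludes. The convergence proof is in Appendix~\ref{proofs.sec}. Appendix~\ref{examples.sec} contains two counterexamples, on which the proof does not depend.

\section{Problem Formulation} \label{problem.sec}

We work in the setting of \citet{cvfl}. The Euclidean norm is $\nrm{\cdot}$ and the Frobenius norm is $\nrm{\cdot}_{\mathcal F}$.

There are $M$ parties and $N$ samples with labels $y^i$. Party $m$ has the features $x_m^i$ of sample $i$, parameters $\theta_m$, and an embedding function $h_m$. The server has index $m=0$ and parameters $\theta_0$, and its embedding of every sample is $\theta_0$ itself. The objective, as a function of the global model $\Theta=(\theta_0,\ldots,\theta_M)$, is
\[
F(\Theta)=\frac1N\sum_{i=1}^N l\big(\theta_0,h_1(\theta_1;x_1^i),\ldots,h_M(\theta_M;x_M^i);y^i\big).
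\]
We write $F_{\B}$ for the same average over a random mini-batch $\B$ of size $B$, and $\nabla_m$ for the gradient in $\theta_m$.

Given $\B$, we stack the $B$ embeddings of party $m$ into one vector $h_m(\theta_m)$. We also regard $F_{\B}$ as a function of a list $\Phi$ of $M+1$ such vectors, and write $\nabla_{h_m}$ for the gradient in the $m$-th of them. When that entry is $h_m(\theta_m)$, the chain rule gives
\begin{equation}\label{chain.eq}
\nabla_m F_{\B}(\Phi)=\nabla_{\theta_m}h_m(\theta_m)\,\nabla_{h_m}F_{\B}(\Phi).
\end{equation}
The assumptions below hold for all $m=0,\ldots,M$, all mini-batches, and all values of the arguments.

\begin{assumption}\label{smooth.assum}
\textbf{Smoothness}: $\nabla F(\Theta)$ is $L$-Lipschitz and $\nabla_mF_{\B}(\Theta)$ is $L_m$-Lipschitz in $\Theta$.
\end{assumption}
\begin{assumption}\label{bias.assum}
\textbf{Unbiased gradients}: $\E_{\B}\nabla_mF_{\B}(\Theta)=\nabla_mF(\Theta)$.
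\end{assumption}
\begin{assumption}\label{var.assum}
\textbf{Bounded variance}: $\E_{\B}\nrm{\nabla_mF_{\B}(\Theta)-\nabla_mF(\Theta)}^2\le\sigma_m^2/B$.
\end{assumption}
\begin{assumption}\label{hess.assum}
\textbf{Bounded Hessian}: $\nrm{\nabla_{\Phi}\nabla_{h_m}F_{\B}(\Phi)}_{\mathcal F}\le H_m$.
\end{assumption}
\begin{assumption}\label{emb.assum}
\textbf{Bounded embedding gradients}: $\nrm{\nabla_{\theta_m}h_m(\theta_m)}_{\mathcal F}\le G_m$.
\end{assumption}

\citet{cvfl} denote the matrix in Assumption~\ref{hess.assum} by $\nabla^2_{h_m}F_{\B}$. They apply it to the errors in the other parties' embeddings, so it includes the mixed derivatives; Remark~\ref{mixed.rem} shows that it must. We use the assumption only through the mean value inequality
\begin{equation}\label{mvt.eq}
\nrm{\nabla_{h_m}F_{\B}(\hat\Phi)-\nabla_{h_m}F_{\B}(\Phi)}\le H_m\nrm{\hat\Phi-\Phi},
\end{equation}
where $\hat\Phi$ and $\Phi$ are a party's views with and without compression. This is exactly the consequence they draw from it in the proof of their Lemma~$1'$.

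\section{Algorithm} \label{alg.sec}

C-VFL is shown in Algorithm~\ref{cvfl.alg}. It runs $R$ global rounds of $Q$ local iterations, for $T=RQ$ iterations in all. We name a round by its first iteration $t_0$, and sums over $t_0$ range over $0,Q,\ldots,T-Q$. The compressors $\mathcal C_m$ are arbitrary and may be biased or randomized.

\begin{algorithm}[ht]
\caption{C-VFL \citep{cvfl}}\label{cvfl.alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial model $\Theta^0$ and step sizes $\eta^{t_0}$
\FOR{$t_0=0,Q,\ldots,T-Q$}
  \STATE Draw a mini-batch $\B$, independently of the past
  \STATE Share $\mathcal C_j(h_j(\theta_j^{t_0}))$, $j=0,\ldots,M$, through the server
  \FOR{$t=t_0,\ldots,t_0+Q-1$, and $m=0,\ldots,M$ in parallel}
    \STATE Form $\hat\Phi_m^t$ with entry $h_m(\theta_m^t)$ in position $m$ and $\mathcal C_j(h_j(\theta_j^{t_0}))$ in positions $j\ne m$
    \STATE $\theta_m^{t+1}\leftarrow\theta_m^t-\eta^{t_0}\nabla_mF_{\B}(\hat\Phi_m^t)$
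  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis} \label{main.sec}

We keep the step size condition of \citet{cvfl},
\begin{equation}\label{step.eq}
0<\eta^{t_0}\le\frac{1}{16Q\max\{L,\max_mL_m\}},
\end{equation}
as well as their measure of compression error.

\begin{definition}
\textbf{Compression Error}: Let $\epsilon_m^{t_0}=\mathcal C_m(h_m(\theta_m^{t_0}))-h_m(\theta_m^{t_0})$ and $\mathcal E_m^{t_0}=\E\nrm{\epsilon_m^{t_0}}^2$.
\end{definition}

We take each $\mathcal E_m^{t_0}$ to be finite, since otherwise there is nothing to prove. Both of the following theorems are proved in Appendix~\ref{proofs.sec}.

\begin{theorem}\label{main.thm}
\textbf{Convergence with fixed step size}: Let Assumptions~\ref{smooth.assum}--\ref{emb.assum} hold, and let $\eta^{t_0}=\eta$ satisfy \eqref{step.eq}. Then
\begin{align}
\frac1R\sum_{t_0}\E\nrm{\nabla F(\Theta^{t_0})}^2
&\le\frac{4\,[F(\Theta^0)-\E F(\Theta^T)]}{\eta T}
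+\sum_{m=0}^M\Big(\frac83\eta QL+6\eta^2(Q-1)^2L_m^2\Big)\frac{\sigma_m^2}{B}\nonumber\\
&\qquad+\frac6R\sum_{m=0}^MH_m^2G_m^2\sum_{t_0}\sum_{j\ne m}\mathcal E_j^{t_0}.\label{main.eq}
\end{align}
In particular, if $L$ is chosen so that $\max_mL_m\le8L$, then the bound of \citet[Theorem~4.2]{cvfl} holds:
\begin{align}
\frac1R\sum_{t_0}\E\nrm{\nabla F(\Theta^{t_0})}^2
&\le\frac{4\,[F(\Theta^0)-\E F(\Theta^T)]}{\eta T}
+6\eta QL\sum_{m=0}^M\frac{\sigma_m^2}{B}\nonumber\\
&\qquad+\frac{92Q^2}R\sum_{m=0}^MH_m^2G_m^2\sum_{t_0}\sum_{j\ne m}\mathcal E_j^{t_0}.\label{published.eq}
\end{align}
\end{theorem}

The choice of $L$ excludes no problem and no step size. Indeed, replacing $L$ by $\max\{L,\max_mL_m\}$ preserves Assumption~\ref{smooth.assum} and leaves \eqref{step.eq} unchanged.

\begin{remark}
Let $\mathcal E=\frac1R\sum_{t_0}\sum_m\mathcal E_m^{t_0}$, and suppose that $F$ is bounded below. For fixed $Q$ and $B$, and large $T$, the choice $\eta=1/\sqrt T$ gives the rate $O(1/\sqrt T+\mathcal E)$ of \citet{cvfl}. By \eqref{main.eq}, the constant multiplying $\mathcal E$ does not grow with the number of local iterations.
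\end{remark}

The same argument gives their Theorem~4.4. We state the lower bound on $F$ that is implicit there.

\begin{theorem}\label{main2.thm}
\textbf{Convergence with diminishing step size}: Let Assumptions~\ref{smooth.assum}--\ref{emb.assum} and \eqref{step.eq} hold, and let $F$ be bounded below. Then, with a constant independent of $R$,
\[
\min_{t_0}\E\nrm{\nabla F(\Theta^{t_0})}^2
=O\left(\frac{1+\sum_{t_0}(\eta^{t_0})^2+\sum_{t_0}\sum_m\eta^{t_0}\mathcal E_m^{t_0}}{\sum_{t_0}\eta^{t_0}}\right).
\]
Hence the minimum tends to zero as $R\to\infty$ if the sums in the numerator converge and the denominator diverges.
\end{theorem}

\paragraph{The Smoothness Constants.}
Just before its last step, the proof of \citet{cvfl} reaches a bound of the form \eqref{main.eq}, with variance coefficient
\[
\tfrac83\big(\eta QL+8\eta^2Q^2L_m^2+8\eta^3Q^3LL_m^2\big)
\]
and compression coefficient $86Q^2(1+2\eta QL)$. Our coefficients are smaller for all $L$ and $L_m$. Their last step replaces the variance coefficient by $6\eta QL$. This does not follow from \eqref{step.eq} when $L_m$ is much larger than $L$, and no other argument can give \eqref{published.eq} in that generality.

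\begin{proposition}\label{counter.prop}
For all $0<L\le\frac12$ and $0<\eta\le\frac1{64}$, there is an instance without compression that satisfies Assumptions~\ref{smooth.assum}--\ref{emb.assum} and \eqref{step.eq}, with $M=B=1$ and $Q=L_m=\sigma_m=2$, such that $\Theta^0$ minimizes $F$ and
\[
\liminf_{R\to\infty}\frac1R\sum_{t_0}\E\nrm{\nabla F(\Theta^{t_0})}^2\ge\frac29\eta^2.
\]
\end{proposition}

The proof is in Appendix~\ref{examples.sec}. On this instance the right side of \eqref{published.eq} is at most $96\eta L$, so \eqref{published.eq} fails for $L=\eta/1000$ and large $R$. Letting $L\to0$ shows that a term of order $\eta^2$, as in \eqref{main.eq}, is necessary.

\section{Conclusion} \label{conclusion.sec}

We proved the convergence of C-VFL by viewing each global round as one inexact stochastic gradient step. Bounding the largest gradient error in a round removes the recursion over local iterations, and with it the factor $Q^2$ on the compression error. A natural next question is whether the same estimate simplifies the analysis of local iterations with error feedback.

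\appendix
\numberwithin{equation}{section}

\section{Proofs of Theorems~\ref{main.thm} and~\ref{main2.thm}} \label{proofs.sec}

Assumptions~\ref{smooth.assum}--\ref{emb.assum} and condition \eqref{step.eq} are in force throughout.

\subsection{Additional Notation}

Fix a round $t_0$ and write $\eta=\eta^{t_0}$. Let $g=\nabla F_{\B}(\Theta^{t_0})$, with blocks $g_0,\ldots,g_M$. Let $\Phi_m^t$ be the view $\hat\Phi_m^t$ without compression, so that its entries are $h_m(\theta_m^t)$ and $h_j(\theta_j^{t_0})$ for $j\neq m$. Set
\[
a_m=\eta(Q-1)L_m,\qquad
c_m=\tfrac83\eta QL+6a_m^2,\qquad
e_m=H_mG_m\Big(\sum_{j\ne m}\nrm{\epsilon_j^{t_0}}^2\Big)^{1/2}.
\]
By \eqref{step.eq}, both $a_m$ and $\eta QL$ are at most $\frac1{16}$, and so $c_m\le1$.

\subsection{Supporting Lemmas}

\begin{lemma}\label{round.lemma}
For every outcome of the sampling and compression,
\[
\Theta^{t_0+Q}=\Theta^{t_0}-\eta Q\,(g+b),\qquad\text{where}\qquad
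\nrm{b_m}\le\tfrac{16}{15}\big(e_m+a_m\nrm{g_m}\big)\quad\text{for all } m.
\]
\end{lemma}

\begin{proof}
The identity holds with $b_m$ equal to the average of the $Q$ errors $\nabla_mF_{\B}(\hat\Phi_m^t)-g_m$ in the round. Let $D$ be the largest of their norms, attained at iteration $t$. Then
\begin{align}
D&\le\nrm{\nabla_mF_{\B}(\hat\Phi_m^t)-\nabla_mF_{\B}(\Phi_m^t)}+\nrm{\nabla_mF_{\B}(\Phi_m^t)-g_m}\nonumber\\
&\le e_m+L_m\nrm{\theta_m^t-\theta_m^{t_0}}\label{split.eq}\\
&\le e_m+a_m\big(\nrm{g_m}+D\big).\label{absorb.eq}
\end{align}
The first term in \eqref{split.eq} comes from \eqref{chain.eq} and \eqref{mvt.eq}, since both gradients have the same factor $\nabla_{\theta_m}h_m(\theta_m^t)$, of norm at most $G_m$. The second comes from Assumption~\ref{smooth.assum}, since $\Phi_m^t$ lists the exact embeddings of the model $\Theta^{t_0}$ with block $m$ replaced by $\theta_m^t$. For \eqref{absorb.eq}, party $m$ has taken at most $Q-1$ steps since $t_0$, each of length at most $\eta(\nrm{g_m}+D)$. As $a_m\le\frac1{16}$, we conclude that $\nrm{b_m}\le D\le\frac{16}{15}(e_m+a_m\nrm{g_m})$.
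\end{proof}

All expectations below are finite: $g$ grows at most linearly in $\Theta^{t_0}$, so Lemma~\ref{round.lemma} gives $\E\nrm{\Theta^{t_0}}^2<\infty$ by induction, and $F$ grows at most quadratically.

\begin{lemma}\label{descent.lemma}
In every round,
\[
\E\nrm{\nabla F(\Theta^{t_0})}^2\le\frac{4\,\E[F(\Theta^{t_0})-F(\Theta^{t_0+Q})]}{\eta Q}
+\sum_{m=0}^Mc_m\frac{\sigma_m^2}{B}
+6\sum_{m=0}^MH_m^2G_m^2\sum_{j\ne m}\mathcal E_j^{t_0}.
\]
\end{lemma}

\begin{proof}
Write $\nabla F$ for $\nabla F(\Theta^{t_0})$. Since $F$ has an $L$-Lipschitz gradient, $F(\Theta^{t_0}+d)\le F(\Theta^{t_0})+\langle\nabla F,d\rangle+\frac L2\nrm d^2$ for all $d$. Taking $d=-\eta Q(g+b)$,
\begin{align}
\frac{4\,[F(\Theta^{t_0+Q})-F(\Theta^{t_0})]}{\eta Q}
&\le-4\langle\nabla F,g+b\rangle+2\eta QL\nrm{g+b}^2\nonumber\\
&\le-4\langle\nabla F,g\rangle+2\nrm{\nabla F}^2+\tfrac83\eta QL\nrm g^2+\tfrac52\nrm b^2\label{young.eq}\\
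&\le-4\langle\nabla F,g\rangle+2\nrm{\nabla F}^2+\sum_{m=0}^M\big(c_m\nrm{g_m}^2+6e_m^2\big).\label{path.eq}
\end{align}
Here \eqref{young.eq} uses $-4\langle\nabla F,b\rangle\le2\nrm{\nabla F}^2+2\nrm b^2$, $\nrm{g+b}^2\le\frac43\nrm g^2+4\nrm b^2$, and $8\eta QL\le\frac12$. For \eqref{path.eq}, Lemma~\ref{round.lemma} gives $\frac52\nrm{b_m}^2\le5(\frac{16}{15})^2(e_m^2+a_m^2\nrm{g_m}^2)$, and $5(\frac{16}{15})^2<6$.

Conditionally on $\Theta^{t_0}$, Assumptions~\ref{bias.assum} and~\ref{var.assum} say that $g$ has mean $\nabla F$ and that $\nrm{g_m}^2$ has mean at most $\nrm{\nabla_mF}^2+\sigma_m^2/B$. Since $c_m\le1$, the expectation of \eqref{path.eq} is at most
\[
-\E\nrm{\nabla F}^2+\sum_{m=0}^M\Big(c_m\frac{\sigma_m^2}B+6\,\E e_m^2\Big).
\]
Substituting $\E e_m^2=H_m^2G_m^2\sum_{j\ne m}\mathcal E_j^{t_0}$ and rearranging gives the claim.
\end{proof}

\subsection{Proof of Theorems~\ref{main.thm} and~\ref{main2.thm}}

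For a fixed step size, average Lemma~\ref{descent.lemma} over the $R$ rounds. The values of $F$ telescope, which gives \eqref{main.eq}. If $L_m\le8L$, then $6a_m^2\le\frac6{16}\eta QL_m\le3\eta QL$. Hence $c_m\le6\eta QL$, and \eqref{published.eq} follows. This proves Theorem~\ref{main.thm}.

For varying step sizes, multiply Lemma~\ref{descent.lemma} by $\eta^{t_0}$ before summing, and use $c_m\le\eta^{t_0}Q(3L+L_m)$:
\begin{align*}
\sum_{t_0}\eta^{t_0}\E\nrm{\nabla F(\Theta^{t_0})}^2
&\le\frac{4\,[F(\Theta^0)-\inf F]}Q
+Q\sum_{m=0}^M(3L+L_m)\frac{\sigma_m^2}B\sum_{t_0}(\eta^{t_0})^2\\
&\qquad+6\sum_{m=0}^MH_m^2G_m^2\sum_{t_0}\sum_{j\neq m}\eta^{t_0}\mathcal E_j^{t_0}.
\end{align*}
Dividing by $\sum_{t_0}\eta^{t_0}$ proves Theorem~\ref{main2.thm}. \qed

\section{Counterexamples} \label{examples.sec}

In both examples $M=B=1$, the parameters $\theta_0=u$ and $\theta_1=v$ are scalars, and $h_1(\theta_1)=\theta_1$. Thus $G_0=G_1=1$.

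\begin{proof}[Proof of Proposition~\ref{counter.prop}]
Take two equally likely samples with labels $y=\pm1$, start at $\Theta^0=(0,0)$, and let
\[
l(u,v;y)=\tfrac L2(u^2+v^2)+y\big(u+v-\cos(u-v)\big).
\]
Then $F=\frac L2(u^2+v^2)$ is minimized at $\Theta^0$. The loss is symmetric in $u$ and $v$, and
\[
\partial_ul=Lu+y\big(1+\sin(u-v)\big).
\]
Since $L+\sqrt2\le2$, the assumptions hold with $L_m=H_m=\sigma_m=2$. For $Q=2$, condition \eqref{step.eq} reads $\eta\le\frac1{64}$.

By symmetry, every round starts at a point $(z,z)$. The first local iteration moves each parameter by $\delta=-\eta(Lz+y)$. In the second, each party still sees the other at $z$, so the round ends at $(z^+,z^+)$ with
\[
z^+=(1-\eta L)(z+\delta)-\eta y(1+\sin\delta).
\]
Averaging over $y=\pm1$ gives
\[
\E[z^+\mid z]=(1-\eta L)^2z+\eta\sin(\eta)\cos(\eta Lz).
\]
Each local iteration replaces $Lu$ by a convex combination of $Lu$ and a number in $[-2,2]$. Therefore $|Lz|\le2$ in every round, and $\sin(\eta)\cos(\eta Lz)\ge\sin(\eta)\cos(2\eta)\ge\frac23\eta$. It follows that $\E z^+\ge(1-\eta L)^2\,\E z+\frac23\eta^2$. Writing $z^{t_0}$ for the value of $z$ in round $t_0$, we get
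\[
\liminf_{t_0\to\infty}\E z^{t_0}\ge\frac{\frac23\eta^2}{1-(1-\eta L)^2}\ge\frac{\eta}{3L}.
\]
Finally, $\E\nrm{\nabla F(\Theta^{t_0})}^2\ge2L^2(\E z^{t_0})^2$. This sequence, and hence its running average, has lower limit at least $\frac29\eta^2$.
\end{proof}

\begin{remark}\label{mixed.rem}
Assumption~\ref{hess.assum} cannot be read as a bound on the diagonal Hessian blocks alone. Take one sample with $l(u,v)=uv$, so that $L=L_m=1$ and $\sigma_m=0$. Let $Q=R=1$, $\Theta^0=(0,0)$, and $\mathcal C_m(w)=w+1$. Then $\Theta^1=(-\eta,-\eta)$, and \eqref{published.eq} reads $0\le-4\eta+92(H_0^2+H_1^2)$. The diagonal blocks vanish, so that reading would allow arbitrarily small $H_0$ and $H_1$, for which the inequality fails.
\end{remark}

\end{document}
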